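# Weight Sharing in Convolutional Associative Memories: The Role of Dimension and Prime Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolutional associative memory of Karbasi, Salavati and Shokrollahi stores integer patterns that satisfy real linear constraints, and it gives every patch its own weights. We ask how much of its performance survives when the weights are shared by all positions. We study a single-channel, stride-one network on the torus $\mathbb Z_N^D$, with $n=N^D$ neurons, a fixed number $Q$ of states, and independent $\pm1$ noise of fixed rate. The network must recall every pattern that its filters accept.

The answer depends on $D$ and on the prime factors of $N$. For $D=1$, $Q\ge3$ and every small fixed $\delta>0$, the proportion of lengths $n\le X$ that allow $Q^{\delta n}$ patterns with error probability at most $1/2$ is $(\ln X)^{-0.08607\ldots+o(1)}$. For $D\ge2$ and $Q\ge3$, all but an $\varepsilon$ fraction of side lengths allow exponential capacity with vanishing error, once the noise rate is small in terms of $\varepsilon$.

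When $D\ge2$ and $N$ is a power of two, polylogarithmically many shared weights suffice for every $Q\ge2$ and every noise rate below one. Filters with a bounded number of weights never suffice there. On these tori, at a small fixed storage rate, the best error exponent and the best adversarial radius are both $n^{1-1/D}$ up to polylogarithmic factors.

## 1 Introduction

An associative memory should hold many patterns, recover them from corrupted queries, and have a short description. Karbasi, Salavati and Shokrollahi (2014) pursued the first two goals by storing patterns whose overlapping patches satisfy linear constraints. They gave a construction with exponentially many patterns and a recall analysis for a linear number of random errors. Neither order of growth can be raised.

The third goal leaves room for improvement. Their network has separate weights for each patch, so its description grows at least linearly with $n$. A convolutional layer in the usual sense applies the same filters at every position. Such sharing can also be forced by the data: if a dataset is closed under shifts, then every shift of a valid constraint is valid.

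We study how far this improvement can go. The obstacle is arithmetic. If one Fourier coefficient of an integer pattern vanishes, then so do all its Galois conjugates, so a shared filter can remove frequencies only in large groups. Our results concern one channel, stride one, and the worst accepted pattern.

- We bound the reliability of any shared filter bank with exponential capacity, when $Q\ge3$ or $N$ is a power of two. The bound allows arbitrary real weights and arbitrary recall rules (Theorem 1).
- When $N$ is a power of two, we show that filters of bounded size cannot combine exponential capacity with tolerance to a fixed noise rate (Theorem 2).
- In one dimension, for $Q\ge3$ and a small fixed storage rate, we find the exact exponent in the density of usable lengths (Theorem 8).
- In two or more dimensions, for $Q\ge3$ and small noise, we show that most side lengths are usable (Theorem 9).
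- For $D\ge2$ and $N$ a power of two, we construct a memory with exponential capacity, polylogarithmically many weights and nearly linear recall time. With additional filters, it meets Theorem 1 up to polylogarithmic factors in the radius and the error exponent (Theorem 10).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the lower bounds. Sections 5 and 6 describe the filters and the recall algorithms, and Section 7 gives the resulting capacity theorems. All proofs are in Section 8.

## 2 Related Work

The closest work is that of Karbasi et al. (2014), whose pattern and noise models we use. Later constructions strengthened the recall guarantees. Mazumdar and Rawat (2016) stored exponentially many patterns in a subspace and corrected $n/\operatorname{polylog}n$ adversarial errors. Chaudhuri and Fiete (2017) corrected a linear number of errors with a network of exponentially many stable states. Both use expander graphs without weight sharing. More recently, Lin et al. (2026) combined convolutional features with an attractor network, and Dirksen et al. (2026) studied the memorization of labels by shift-invariant networks. We know of no earlier result on exponential capacity and noise tolerance for subspace memories with shared weights.

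The kernel of a shared filter bank is a cyclic or abelian code. Over a finite field, Berman (1967) proved that cyclic codes of constant rate have bounded distance when the prime factors of the length are bounded and differ from the characteristic. Babai et al. (2005) ruled out good cyclic codes with sparse checks. Theorems 1 and 2 are in this tradition and use classical facts about sums of roots of unity. Good cyclic codes of prime length do exist over $\mathbb C$ (see Evra et al., 2017), so our bounds depend on the patterns being integers.

Our first construction is an integer version of the iterated product code of Elias (1954). Products of cyclic codes of coprime lengths are cyclic (Burton and Weldon, 1965). The new point is that this construction is extremal among all shared filter banks, in the sense of Theorem 8. The exponent in that theorem is the constant of Erdős's multiplication table problem (see Ford, 2008). As in that problem, it comes from integers with about $\log_2\ln X$ suitably spaced prime factors.

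Our second construction uses the polarization and successive cancellation of Arıkan (2009). Haghighatshoar et al. (2012) applied polarization over the integers with Hadamard matrices, whose rows are not shared filters on a torus of fixed dimension. Rengaswamy and Pfister (2015) built cyclic polar codes over fields containing the required roots of unity. We keep both a fixed alphabet and shift invariance by using a second spatial dimension. The same device underlies the polynomial transforms of Nussbaumer and Quandalle (1979). Our last recall stage uses sparse recovery from Fourier samples (Candès, 2008; Haviv and Regev, 2015).

## 3 Problem Formulation

### 3.1 Shared Filters

Let $G=\mathbb Z_N^D$, $n=|G|$, and $\mathcal Q=\{0,\dots,Q-1\}$ with $Q\ge2$. A *filter* is a function $f:G\to\mathbb R$. Its *response* to $x$ is
$$(f\star x)(u)=\sum_{v\in G}f(v)\,x(u+v).$$
A bank $\mathcal F$ of filters defines the *tied memory*
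$$\mathcal X=\{x\in\mathcal Q^G:\ f\star x=0\text{ for all }f\in\mathcal F\}.$$

A *signed subgroup* is a pair $\nu=(K,\sigma)$, where $K\le G$ and $\sigma:K\to\{\pm1\}$ is a homomorphism. We identify it with the function equal to $\sigma$ on $K$ and to zero elsewhere. Its response is written $x_\nu$, and satisfies
$$x_\nu(u+v)=\sigma(v)\,x_\nu(u)\qquad(v\in K).\tag{1}$$

We write $G_t=\{u\in G:2^tu=0\}$, and $\omega(N)$ for the number of distinct prime factors of $N$.

### 3.2 Recall Phase

Fix $0<p<1$. The query $y$ is formed by adding $+1$ or $-1$ to each entry of $x$, independently and with probability $p/2$ each, and capping the result to $\mathcal Q$.

A *recall rule* is any map from queries to estimates. Its error probability $P_{\rm err}$ is the maximum over $x\in\mathcal X$ of the probability that it does not return $x$. Its *radius* is the largest $\rho$ such that it returns each $x\in\mathcal X$ from every query differing from $x$ in at most $\rho$ entries.

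A rule is *response-based* if the correction it subtracts from $y$ depends only on the filter responses to $y$. The recall algorithms of Karbasi et al. likewise compute their corrections from the constraint outputs alone.

Our constructions also handle *substitution noise of level $p_0$*. This means that the entries $y(u)\in\mathcal Q$ are independent and each differs from $x(u)$ with probability at most $p_0$.

### 3.3 Capacity

The capacity is $C=|\mathcal X|$, and the *rate* is $R=n^{-1}\log_QC$. Exponential capacity means that $R$ stays above a positive constant. Implied constants may depend on the fixed parameters $D,Q,p,\delta,\varepsilon$.

## 4 The Limits of Weight Sharing

Put $\beta=\min\{p/2,1-p\}$.

**Theorem 1.** *Suppose that $Q\ge3$ or that $N$ is a power of two. For every tied memory of rate at least $\delta>0$ there is an integer $w\ge1$ with*
$$w\le\begin{cases}2\delta^{-1/D}N^{D-1}&\text{if $N$ is a power of two},\\[2pt] \delta^{-2}\,2^{\omega(N)}e^{8\sqrt{\omega(N)}}\,N^{D-1}&\text{for any }N,\end{cases}\tag{2}$$
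*such that every recall rule has radius less than $w/2$ and*
$$P_{\rm err}\ge1-\left(1-\beta^w/2\right)^{\lceil n/w^2\rceil}.\tag{3}$$
*For a response-based rule, (3) holds for the failure probability of each individual pattern.*

Inequality (3) has three consequences. Always $P_{\rm err}\ge\beta^w/2$. If $w=o(\ln n)$, then $P_{\rm err}\to1$. And $P_{\rm err}\le1/2$ requires $w=\Omega(\ln n)$.

In particular, when $D=1$ and $n$ is a power of two, recall at any fixed positive rate fails with probability tending to one. Small filters lead to the same failure in every dimension.

**Theorem 2.** *Let $N$ be a power of two, and consider a tied memory of rate at least $\delta>0$. The conclusions of Theorem 1 hold with*

1. *$w\le(4s/\delta)^{D\log_2s}$, if each filter has at most $s$ nonzero weights;*
2. *$w\le(2s^2/\delta)^D$, if all filters are supported in one common set of $s$ positions.*

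Thus $P_{\rm err}\le1/2$ requires unbounded filters, and a common window needs $\Omega((\ln n)^{1/(2D)})$ positions.

These bounds also apply to networks without weight sharing, when the dataset is closed under shifts. If such a dataset satisfies $Wx=0$, then the rows of $W$, used as filters, define a tied memory containing it. Any rule whose correction depends only on $Wy$ is response-based for that memory. So if $N$ is a power of two, the dataset is exponentially large and the clusters have bounded size, such a rule fails on every stored pattern with probability tending to one.

## 5 The Filter Banks

### 5.1 The Product Bank

Let $K_1,\dots,K_k$ be nontrivial subgroups of $G$ whose sum is direct. Let $q_i=|K_i|$, and assume that two of these orders are coprime. Call the sequence *$A$-admissible* if
$$\sum_i\frac{\log_2(q_i+1)}{q_i}\le\frac12,\qquad \sum_i2^{-i}\ln(2q_i)\le A,\qquad 2^k\ge\ln n.\tag{4}$$

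The *product bank* consists of all differences between the indicators of two cosets of the same $K_i$. A pattern with mean $\bar x$ therefore sums to $q_i\bar x$ on every coset of $K_i$. Since two of the $q_i$ are coprime, $\bar x$ is an integer.

### 5.2 The Tree Bank

When $N$ is a power of two, $G$ has no long direct sums. We use nested subgroups instead.

**Lemma 3.** *Let $D\ge2$ and let $N$ be a power of two. If $(K,\sigma)$ is a signed subgroup with $|K|<N$, then some $g\notin K$ satisfies $2g\in\ker\sigma$.*

For each such $\nu=(K,\sigma)$, fix one such $g$. The sign $\sigma$ has two extensions to the group $K\cup(K+g)$, given by $\sigma(g)=\pm1$. We call the resulting signed subgroups the children $\nu+$ and $\nu-$. Their responses are
$$x_{\nu\pm}(u)=x_\nu(u)\pm x_\nu(u+g).\tag{5}$$
In one dimension this step is impossible as soon as $\sigma$ is nontrivial.

We grow a tree from the trivial subgroup. Give the root a real label $L_0\ge5$, and put
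$$L(\nu-)=L(\nu)-1,\qquad L(\nu+)=2L(\nu),\qquad \Lambda_\tau=5\,(1.1)^\tau.$$
Let $t$ be the least integer with $\Lambda_t\ge4\ln n$. Then $2^t=O(\ln^8n)$, and we take $N$ large enough that $2^t\le N$.

A node at depth $\tau$ is *frozen* if its label is less than $\Lambda_\tau$. We split every node that is not frozen and has depth less than $t$. The leaves that are not frozen are called *open*. The *tree bank* is the set of frozen leaves. It has at most $2^t$ filters, all supported in $G_t$.

## 6 Recall Phase

The algorithms below pass cost tables $\phi:\mathbb Z\to[0,\infty]$. The *initial table* at $u$ is $0$ at $y(u)$, is $1$ on the rest of $\mathcal Q$, and is infinite elsewhere.

### 6.1 Recall for the Product Bank

**Algorithm 1.**

1. Estimate $\bar x$ by rounding the mean of $y$. Let $\phi_0^u$ be the initial tables.
2. For $i=1,\dots,k$ and each $u$, compute
$$\phi_i^u(a)=\phi_{i-1}^u(a)+\min\Big\{\sum_v\phi_{i-1}^v(a_v):\ \sum_va_v=q_i\bar x-a\Big\},$$
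where $v$ runs over $(u+K_i)\setminus\{u\}$.
3. At each $u$, output a minimizer of $\phi_k^u$.

Dynamic programming computes these tables in polynomial time.

**Lemma 4.** *For every $A$ there is $p_0=p_0(A,Q)>0$ such that, for every $A$-admissible product bank, Algorithm 1 has error probability $O(1/n)$ under substitution noise of level $p_0$.*

### 6.2 Intra-cluster Recall for the Tree Bank

The next algorithm receives a node $\nu$ and tables $\phi_\nu^u$, and estimates $x_\nu$. It is first called at the root with the initial tables.

**Algorithm 2.**

1. If $\nu$ is frozen, return zero. If $\nu$ is an open leaf, return a minimizer of each table.
2. Otherwise set
$$\phi_{\nu-}^u(c)=\min_{a-b=c}\big\{\phi_\nu^u(a)+\phi_\nu^{u+g}(b)\big\}.$$
Call the algorithm at $\nu-$ to get an estimate $\Delta$.
3. Set
$$\phi_{\nu+}^u\big(2a-\Delta(u)\big)=\phi_\nu^u(a)+\phi_\nu^{u+g}\big(a-\Delta(u)\big)\qquad(a\in\mathbb Z),$$
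with infinite cost at all other arguments. Call the algorithm at $\nu+$ to get an estimate $\Sigma$.
4. Return $\lfloor(\Sigma+\Delta)/2\rfloor$.

Ties are broken by a fixed rule, and a table that is infinite everywhere returns zero. Each table has $O(2^t)$ finite entries, so the running time is $n(\ln n)^{O(1)}$. The algorithm acts separately on each coset of $G_t$. We call these cosets *clusters*.

**Lemma 5.** *Suppose that $2Q\sqrt{p_0}\le3^{-L_0}$, and fix a pattern of the tree bank. Under substitution noise of level $p_0$, the clusters fail independently, and their failure probabilities sum to at most $n^{-2}$. A cluster containing no errors never fails.*

### 6.3 Inter-cluster Recall for the Tree Bank

Further filters can repair the clusters that fail. For a nontrivial character $\chi$ of $G$, let $\nu_\chi$ be the subgroup $\{v:\chi(v)=\pm1\}$ with sign $\chi$. We add these filters for all $\chi$ in a set $\Omega$, chosen in Section 8.10.

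**Algorithm 3.**

1. Let $x'$ be the output of Algorithm 2.
2. By linear programming, find a real vector $e$ of least $\ell_1$ norm such that $x'-e$ has zero response to every $\nu_\chi$ with $\chi\in\Omega$.
3. Return $x'-e$.

### 6.4 Strong Noise

Repetition reduces any noise rate below one to a small one, at the cost of a constant factor in the rate.

**Lemma 6.** *For every $p<1$ and $p_0>0$ there is a power of two $B$ with the following property. Any tied memory on $\mathbb Z_N^D$ gives one on $\mathbb Z_{BN}^D$ with the same capacity, at least the same radius, and $D$ more filters, each with the two weights $+1$ and $-1$. Its error probability is at most the worst error probability of the original memory under substitution noise of level $p_0$.*

## 7 Pattern Retrieval Capacity

We first count the patterns of the two banks.

**Lemma 7.** *For $Q\ge3$, an admissible product bank has $C\ge2^{n/2}$. For $Q\ge2$, the tree bank has $R\ge1-c_0/L_0$, where $c_0$ is an absolute constant.*

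In one dimension, the product bank and Theorem 1 give the same exponent. Let
$$\eta=1-\frac{1+\ln\ln2}{\ln2}=0.08607\ldots$$

**Theorem 8.** *Let $D=1$, $Q\ge3$ and $0<p<1$. There is $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0]$, the number of $n\le X$ that admit a tied memory with $R\ge\delta$ and $P_{\rm err}\le1/2$ is*
$$X(\ln X)^{-\eta+o(1)}.$$
*The upper bound holds for every fixed $\delta>0$. The lower bound is attained with polynomial-time recall and $P_{\rm err}=O(1/n)$.*

A typical $N$ has about $\ln\ln N$ prime factors. Each supplies one stage of Algorithm 1 in one dimension, and two stages in two dimensions. Since $2<e<4$, this changes the typical outcome.

**Theorem 9.** *Let $D\ge2$, $Q\ge3$ and $\varepsilon>0$. There is $p_0>0$ such that, for $p\le p_0$ and all large $X$, all but $\varepsilon X$ of the side lengths $N\le X$ admit a tied memory with $C\ge2^{n/2}$, polynomial-time recall and $P_{\rm err}=O(1/n)$.*

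For powers of two we obtain a stronger result.

**Theorem 10.** *Let $D\ge2$, $Q\ge2$ and $0<p<1$. There are $\delta,c>0$ such that, for every large power of two $N$, the following tied memories exist. Both have $R\ge\delta$ and weights in $\{0,\pm1\}$.*

1. *One has at most $(\ln n)^c$ filters, supported in a common set of at most $(\ln n)^c$ positions. Its recall time is at most $n(\ln n)^c$, and $P_{\rm err}=O(n^{-2})$.*
2. *The other has polynomial-time recall, radius at least $N^{D-1}/(\ln n)^c$, and*
$$P_{\rm err}\le\exp\big(-N^{D-1}/(\ln n)^c\big).$$

*Moreover, $\delta$ can be chosen to tend to $1$ as $p\to0$.*

By Theorem 1, at any fixed positive rate on these tori, both the radius and $-\ln P_{\rm err}$ are $O(N^{D-1})$. Part 2 is therefore optimal in both quantities up to polylogarithmic factors.

## 8 Analysis

### 8.1 Proof of Theorem 1

**Reduction to rational filters.** Write each filter as $\sum_j\alpha_jf_j$, where the $\alpha_j$ are linearly independent over $\mathbb Q$ and the $f_j$ are rational filters supported inside its support. An integer vector has zero response to the original filter exactly when it has zero response to every $f_j$. We may therefore replace the bank by the $f_j$ without changing $\mathcal X$.

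Let $V$ be the real kernel of the new bank. It is shift-invariant and lies in the kernel of the original bank. For a character $\chi$, put $f(\chi)=\sum_vf(v)\chi(v)$, so that $f\star\chi=f(\chi)\chi$. Let
$$S=\{\chi:\ f(\chi)=0\text{ for every filter }f\}.$$
Then $V$ consists of the real functions in the span of $S$. A vector in $V$ is determined by some $\dim V=|S|$ of its coordinates. Hence $C\le Q^{|S|}$, and $|S|\ge\delta n$.

If $a$ is coprime to the order of $\chi$, then $f(\chi^a)$ is a Galois conjugate of $f(\chi)$. So $S$ is closed under such powers. Finally, summing all shifts of a nonzero pattern shows that the all-one vector $\mathbf 1$ lies in $V$.

**A sparse vector in $V$.** Choose $\chi\in S$ of largest order $M$, and write $\chi=e^{2\pi i\iota/M}$ with $\iota:G\to\mathbb Z_M$ surjective. Let $z_0:\mathbb Z_M\to\mathbb Z$ be the coefficient vector of
$$\prod_{q\mid M,\ q\text{ prime}}\big(1-\xi^{M/q}\big)\pmod{\xi^M-1}.$$
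The subset sums of the numbers $M/q$ are distinct modulo $M$. Indeed, reduction modulo the full power of $q$ in $M$ detects whether $M/q$ is present. So $z_0$ has exactly $2^{\omega(M)}$ nonzero entries, all equal to $\pm1$.

The polynomial vanishes at every nonprimitive $M$th root of unity. Thus $z=z_0\circ\iota$ is a combination of the $\chi^a$ with $\gcd(a,M)=1$, and $z\in V$. Its support has size
$$w=2^{\omega(M)}n/M.$$

If $N$ is a power of two, then $z$ is a signed subgroup. Also $\delta n\le|S|\le M^D$, which gives the first bound in (2).

For general $N$, at most $(N/j)^D\le n/j$ characters have order $N/j$. Therefore
$$\delta\le\sum_{j\mid N,\ j\ge N/M}\frac1j\le\sqrt{\frac MN}\prod_{q\mid N}\big(1-q^{-1/2}\big)^{-1}\le\sqrt{\frac MN}\;e^{4\sqrt{\omega(N)}}.$$
The last step uses $-\ln(1-q^{-1/2})\le2q^{-1/2}$ and $\sum_{q\mid N}q^{-1/2}\le2\sqrt{\omega(N)}$. This gives the second bound in (2).

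**From a sparse vector to recall errors.** We now use only the following: $z\in V\cap\{0,\pm1\}^G$ has support size $w$, and either $Q\ge3$ or $z$ is a signed subgroup.

We claim that there are shifts $z_1,\dots,z_J$ of $z$ with disjoint supports, where $J\ge\lceil n/w^2\rceil$, and a vector $x_0$, such that
$$x_0+\sum_{j\in I}z_j\in\mathcal X\qquad\text{for all }I\subseteq\{1,\dots,J\}.$$
If $Q\ge3$, take $x_0=\mathbf 1$ and a maximal disjoint family of shifts. Each shift meets at most $w^2$ shifts, so $Jw^2\ge n$. If $z$ is a signed subgroup, take one shift on each coset and $x_0=(\mathbf 1-\sum_jz_j)/2$. All the displayed vectors then have entries in $\{0,1\}$. This proves the claim.

The patterns $x_0$ and $x_0+z_1$ differ in $w$ entries, so the radius is less than $w/2$.

Now choose $I$ uniformly. Whether or not $j\in I$, the query agrees with $x_0$ on the support of $z_j$ with probability at least $\beta^w$. The best guess of whether $j\in I$ is thus wrong with probability at least $\beta^w/2$. The posterior distribution of $I$ is a product over $j$, so the best probability of finding $I$ is at most $(1-\beta^w/2)^J$. This proves (3).

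**Response-based rules.** Fix any pattern $x$. At a point $u$ in the support of $z_j$, set $(e(u),e'(u))=(z_j(u),0)$ if $x(u)+z_j(u)\in\mathcal Q$. Otherwise set it to $(0,-z_j(u))$. Both $e$ and $e'$ occur as the error on this support with probability at least $\beta^w$, and $e-e'=z_j$.

We may therefore generate the noise so that, independently for each $j$ and with probability $2\beta^w$, a fair coin chooses between $e$ and $e'$. These coins do not affect the responses. Given all other randomness, the rule succeeds for at most one outcome of the coins. Its success probability is thus at most $(1-\beta^w)^J$. ∎

### 8.2 Proof of Theorem 2

We keep the rational filters and the notation of Section 8.1. The *$t$-ball* of a character is the set of characters that agree with it on $G_t$. Any two balls are nested or disjoint.

**It suffices to find a ball inside $S$.** Suppose that the $t$-ball of $\chi$ lies in $S$. Let $z$ be the subgroup $K=\{v\in G_t:\chi(v)=\pm1\}$ with sign $\chi$. It is a multiple of the sum of all characters $\chi'$ that agree with $\chi$ on $K$.

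Such a $\chi'$ is trivial on the kernel of $\chi|_{G_t}$, so it equals $\chi^a$ on $G_t$ for some $a$. We can take $a$ odd, because $\chi|_{G_t}$ is either trivial or takes the value $-1$. Hence an odd power of $\chi'$ lies in the ball, and $\chi'\in S$ by Galois closure. Thus $z\in V$, and the last two steps of Section 8.1 apply with $w\le2^{Dt}$.

We also need the following fact. Roots of unity of two-power order that are distinct up to sign are linearly independent over $\mathbb Q$. So, for any rational $f$ and any $u$,
$$f(\chi)=0\quad\Longrightarrow\quad\sum_{v:\ \chi(v-u)=\pm1}f(v)\chi(v)=0.\tag{6}$$

**Part 2.** Let $t$ be least with $2^t\ge s^2/\delta$. If $v\notin G_t$, then a uniform character has $\chi(v)=\pm1$ with probability at most $2^{-t}$. The window contains at most $s^2/2$ pairs, and $|S|\ge\delta n$. So some $\chi\in S$ has $\chi(v-u)\ne\pm1$ for all window positions $u,v$ in different cosets of $G_t$.

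By (6), for every filter, the sum of $f(v)\chi(v)$ over each coset of $G_t$ vanishes. Replacing $\chi$ by another character in its $t$-ball multiplies each such sum by a root of unity. The ball therefore lies in $S$, and $2^t\le2s^2/\delta$.

**Part 1.** Put $\ell=\lceil\log_2(2s/\delta)\rceil$ and $t_0=\ell\lfloor\log_2s\rfloor$. Call a ball *thin* if the density of $S$ in it is less than $\delta$. We claim that every $\chi_0\notin S$ lies in a thin $t$-ball for some $t\le t_0$.

Choose a filter with $f(\chi_0)\ne0$. Call a coset of $G_t$ *active* if the sum of $f(v)\chi_0(v)$ over it is nonzero. The number $a_t$ of active cosets satisfies $1\le a_t\le s$.

Suppose that some active $G_t$-coset $U$ is the only active one in its $G_{t+\ell}$-coset. Partition $U$ by the value of $\chi_0$ up to sign, and choose $u$ in a part with nonzero sum. Let $\chi\in S$ lie in the $t$-ball of $\chi_0$. With $\chi$ in place of $\chi_0$, the inactive cosets still sum to zero, the partition of $U$ is unchanged, and the chosen part still has nonzero sum.

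Apply (6) to the restriction of $f$ to the active cosets. It gives a point $v$ in the support of $f$, in another active coset, with $\chi(v-u)=\pm1$. Any such $v-u$ has order at least $2^{\ell+1}$ in $G/G_t$. For each $v$, the equality therefore holds for at most a $2^{-\ell}$ fraction of the ball. Since $s2^{-\ell}<\delta$, the ball is thin.

Every active $G_{t+\ell}$-coset contains an active $G_t$-coset. If the $t$-ball is not thin, we have just shown that it contains at least two, so $a_{t+\ell}\le a_t/2$. This cannot hold for all of $t=0,\ell,\dots,t_0$. The claim follows.

The maximal thin balls are disjoint, so together they contain fewer than $\delta n$ members of $S$. Some $\chi\in S$ thus lies in no thin ball. By the claim, its $t_0$-ball contains no character outside $S$. Finally, $2^{t_0}\le(4s/\delta)^{\log_2s}$. ∎

### 8.3 Proof of Lemma 3

The group $K_0=\ker\sigma$ has order less than $N$. Its elements therefore have order at most $N/2$, and $K_0\subseteq2G$. So $G/K_0$ maps onto $G/2G\cong\mathbb Z_2^D$ and is not cyclic.

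A noncyclic abelian 2-group has at least three elements of order two. At most one of them lies in $K/K_0$. Let $g$ represent another. ∎

### 8.4 Proof of Lemma 4

We use a Bhattacharyya-type bound. Put $\theta=\sqrt{p_0}<1$. For a random table $\phi$ whose *true argument* $a^*$ is fixed and has finite cost, define
$$Z(\phi)=\mathbb E\sum_{a\ne a^*}\theta^{\phi(a)-\phi(a^*)},\qquad\theta^\infty=0.$$
Relabeling the arguments injectively does not change $Z$. We record four properties.

- **(Z1)** The probability that $a^*$ is not the unique minimizer is at most $Z(\phi)$. This is Markov's inequality.
- **(Z2)** An initial table has $Z\le(Q-1)\theta+p_0(\theta^{-1}+Q-2)\le2Q\sqrt{p_0}$.
- **(Z3)** If $\phi_1,\phi_2$ are independent and have the same true argument, then $Z(\phi_1+\phi_2)\le Z(\phi_1)Z(\phi_2)$. The left side consists of the diagonal terms of the product.
- **(Z4)** Let $\phi_1,\phi_2$ be independent, with true arguments $a^*,b^*$. Let $\phi(c)=\min_{a+b=c}\{\phi_1(a)+\phi_2(b)\}$, with true argument $a^*+b^*$. Then
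$$1+Z(\phi)\le(1+Z(\phi_1))(1+Z(\phi_2)).$$
To see this, use $\phi(a^*+b^*)\le\phi_1(a^*)+\phi_2(b^*)$, and bound $\theta^{\phi(c)}$ by the sum of $\theta^{\phi_1(a)+\phi_2(b)}$ over $a+b=c$.

Choose $p_0\le1/(4Q)$ with $2Q\sqrt{p_0}\le e^{-3A-2}$. By Hoeffding's inequality, there are fewer than $n/(2Q)$ errors except with probability $e^{-\Omega(n)}$. In that case the estimate of $\bar x$ is correct. It remains to analyze the algorithm run with the true $\bar x$.

The table $\phi_{i-1}^v$ depends only on the query on $v+K_1+\dots+K_{i-1}$. As $v$ runs over a coset of $K_i$, these sets are disjoint, so the tables are independent. Let $\zeta_i=\max_uZ(\phi_i^u)$. By (Z3) and (Z4),
$$\zeta_i\le\zeta_{i-1}\big((1+\zeta_{i-1})^{q_i}-1\big)\le2q_i\zeta_{i-1}^2,$$
where the second inequality holds if $q_i\zeta_{i-1}\le1$. Induction now gives
$$-\ln\zeta_i\ge2^i\Big(3A+2-\sum_{l\le i}2^{-l}\ln(2q_l)\Big)\ge2^i(2A+2).$$
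The condition $q_i\zeta_{i-1}\le1$ holds at each step because $\ln q_i\le2^iA$.

Hence $\zeta_k\le e^{-2^{k+1}}\le n^{-2}$. Property (Z1) and a union bound over $u$ finish the proof. ∎

### 8.5 Proof of Lemma 5

Consider the *ideal run*, in which step 3 uses the true response $x_{\nu-}$ in place of $\Delta$. The pattern is fixed, so for $\nu=(K,\sigma)$ the table $\phi_\nu^u$ depends only on the query on $u+K$. The tables at $u$ and $u+g$ are therefore independent.

We show by induction that $Z(\phi_\nu^u)\le3^{-L(\nu)}$, with true argument $x_\nu(u)$. At the root this is (Z2). If $\zeta=3^{-L(\nu)}\le1$ bounds a node, then (5) and (Z4) bound its minus child by $2\zeta+\zeta^2\le3\zeta$. Likewise, (Z3) bounds its plus child by $\zeta^2$.

An open leaf has label at least $4\ln n$. By (Z1), each of its tables fails to have the truth as its unique minimizer with probability at most $n^{-4}$. There are at most $n2^t\le n^2$ such tables in all.

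Frozen leaves always return the true value. So if no ideal leaf table fails in a cluster, induction along the order of execution shows that the actual run equals the ideal run there and returns $x$. This proves the bound on the sum of the failure probabilities. Different clusters read disjoint parts of the query, so they fail independently.

In a cluster without errors, the truth is the unique zero of every initial table. Steps 2 and 3 preserve this property. ∎

### 8.6 Proof of Lemma 6

Add $D$ filters that force period $N$ along each axis. Lift each original filter by choosing one representative of each position in its support. The new patterns are exactly the periodic extensions of the old ones, so each symbol has $B^D$ copies.

The mean of a noisy symbol is $p/2$ for the symbol $0$, is $Q-1-p/2$ for the symbol $Q-1$, and equals the symbol otherwise. These means are strictly increasing because $p<1$. Estimate each symbol by choosing the mean nearest to the average of its copies.

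The estimates are independent. By Hoeffding's inequality, each is wrong with probability at most $p_0$ once $B$ is large. An estimate is always right if none of the copies was changed. Now apply the original recall rule to the estimates. ∎

### 8.7 Proof of Lemma 7

**The product bank.** For $a\in\{0,1\}^G$, the list of all coset sums takes at most $\prod_i(q_i+1)^{n/q_i}\le2^{n/2}$ values. So at least $2^{n/2}$ vectors share one list. If $a_0$ is one of them, then each of them gives a different pattern $\mathbf 1+a-a_0$.

**A counting inequality.** Let $n=2^r$, and let $\{0\}=H_0<H_1<\dots<H_r=G$ be a chain with all indices equal to two. Say that $(K,\sigma)$ has *level* $i$ if $H_i\subseteq K$ and the kernel of $\sigma|_{H_i}$ is $H_{i-1}$. We claim that a bank of signed subgroups, each having a level $i(\nu)$, satisfies
$$R\ge1-\sum_\nu\frac{2^{i(\nu)-1}}{|K_\nu|}\big(1+\log_2|K_\nu|\big).\tag{7}$$

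Choose $h_i\in H_i\setminus H_{i-1}$. Put $F_r=\{0\}$ and $F_{i-1}=F_i\cup(F_i+h_i)$. Then $F_i$ contains one point of each coset of $H_i$, and the unions are disjoint.

Let $\mathcal X_i$ be the set of vectors in $\mathcal Q^G$ that are supported on $F_i$ and have zero response to all filters of level greater than $i$. Thus $|\mathcal X_r|=Q$ and $\mathcal X_0=\mathcal X$. By (1), the list of responses to the level-$i$ filters takes at most
$$E_i=\prod_{i(\nu)=i}\big(Q|K_\nu|\big)^{n/|K_\nu|}$$
values.

Suppose that $a,b\in\mathcal X_i$ have the same list, and put $x(u)=a(u)+b(u-h_i)$. Filters of level greater than $i$ annihilate $x$ by shift invariance. For a filter of level $i$, equation (1) gives $x_\nu=a_\nu-b_\nu=0$. Hence $x\in\mathcal X_{i-1}$, and $x$ determines the pair $(a,b)$.

The Cauchy–Schwarz inequality now gives $|\mathcal X_{i-1}|\ge|\mathcal X_i|^2/E_i$. Iterating,
$$\log_QC\ge n-\sum_i2^{i-1}\log_QE_i,$$
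which implies (7).

**The tree bank.** The node reached by $i$ plus steps has trivial sign and label $2^iL_0\ge\Lambda_i$, so it is never frozen. Let $H_i$ be its subgroup, and extend this chain to $G$ in any way. A frozen leaf has level $i$ when its first minus step is step $i$.

Start at the all-plus node of depth $i-1$ and descend by fair coin flips until a leaf is reached. At an internal node the label satisfies $L\ge5$, so
$$\frac12\Big(\frac1{L-1}+\frac1{2L}\Big)\le\frac7{8L}.$$
The expectation of $1/L$ at depth $\tau$, counted as zero if the descent has stopped earlier, is therefore at most $(7/8)^{\tau-i+1}/(2^{i-1}L_0)$.

A given node of level $i$ and depth $\tau$ is reached with probability $2^{i-1-\tau}$. If it is frozen, then $1/L>1/\Lambda_\tau$. Hence
$$\sum_{\substack{\nu\text{ frozen}\\ \text{level }i,\ \text{depth }\tau}}2^{i-1-\tau}\le\frac{\Lambda_\tau(7/8)^{\tau-i+1}}{2^{i-1}L_0}=\frac5{L_0}\Big(\frac{77}{80}\Big)^{\tau}\Big(\frac47\Big)^{i-1}.$$
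Multiply by $1+\tau$ and sum over $i$ and $\tau$. Both series converge, and (7) gives $R\ge1-c_0/L_0$. ∎

### 8.8 Proof of Theorem 8

We use Mertens' estimate $\sum_{q\le Y}1/q=\ln\ln Y+O(1)$, where $q$ runs over primes. We also use Chebyshev's bound that there are $\Omega(Y/\ln Y)$ primes up to $Y$ (see Tenenbaum, 2015).

**Upper bound.** Put $\lambda=1/\ln2$. If $n>\sqrt X$ admits such a memory, then (3) forces $w=\Omega(\ln X)$. By (2),
$$\omega(n)\ge(1-o(1))\,\lambda\ln\ln X.$$
Expand $\lambda^{\omega(n)}$ as the sum of $(\lambda-1)^{\omega(d)}$ over the squarefree divisors $d$ of $n$. This gives
$$\sum_{n\le X}\lambda^{\omega(n)}\le X\prod_{q\le X}\Big(1+\frac{\lambda-1}q\Big)=O\big(X(\ln X)^{\lambda-1}\big).$$
By Markov's inequality, the number of such $n$ is at most $X(\ln X)^{\lambda-1-\lambda\ln\lambda+o(1)}$. The exponent equals $-\eta+o(1)$.

**Lower bound: the lengths.** Put $T_j=j(j+1)/2$. Let $I_j$ be the set of primes with $2^{T_{j-1}}<\ln q\le2^{T_j}$, so that
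$$\mu_j:=\sum_{q\in I_j}\frac1q=j\ln2+O(1).$$
Fix a large absolute constant $j_0$. Let $J$ be the largest integer with $8(J+2)2^{T_J}\le\ln X$, so $J=O(\sqrt{\ln\ln X})$.

For each $j_0\le j\le J$, choose $j+2$ distinct primes from $I_j$. List all the chosen primes as $q_1<\dots<q_k$, and let $d$ be their product. Then
$$\ln d\le2(J+2)2^{T_J}\le\tfrac14\ln X,\qquad k=T_J+2J-O(1)=\log_2\ln X+O(J).$$

In any cyclic group whose order is a multiple of $d$ and at most $X$, the subgroups of orders $q_i$ have a direct sum. We check the three conditions in (4).

- The first holds when $j_0$ is large, since the primes in $I_j$ exceed $\exp(2^{T_{j-1}})$.
- The number of primes chosen before $I_j$ is $T_j+j-O(1)$. So $I_j$ contributes $O(2^{-j})$ to the second sum, which is at most an absolute constant $A$.
- By the maximality of $J$, we have $\ln X<8(J+3)2^{T_J+J+1}\le2^k$ for large $X$.

Take $p_0$ from Lemma 4 and $B$ from Lemma 6. Consider the lengths $n=BdP$, where $P$ is a prime with $\sqrt X<P\le X/(Bd)$. By Lemmas 4, 6 and 7, each admits a memory with $P_{\rm err}=O(1/n)$ and rate at least $\delta_0=(\log_Q2)/(2B)$.

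**Lower bound: the count.** Different pairs $(d,P)$ give different lengths, and each $d$ allows $\Omega(X/(d\ln X))$ primes $P$.

Put $m=j+2$. Choosing primes one at a time shows that the sum of the reciprocals of the products of $m$ distinct primes from $I_j$ is at least
$$\frac{(\mu_j-m/\min I_j)^m}{m!}=\frac{(m\ln2-O(1))^m}{m!}=\Omega\Big(\frac{(e\ln2)^m}{m}\Big).$$
Multiplying over $j$,
$$\sum_d\frac1d\ge(e\ln2)^k\,e^{-O(J\ln J)}=(\ln X)^{1-\eta-o(1)}.$$
The number of lengths is therefore at least $X(\ln X)^{-\eta-o(1)}$. ∎

### 8.9 Proof of Theorem 9

Let $\omega(N,Y)$ count the prime factors of $N$ that are at most $Y$. The Turán–Kubilius inequality (see Tenenbaum, 2015) gives, uniformly for $16\le Y\le X$,
$$\sum_{N\le X}\big(\omega(N,Y)-\ln\ln Y\big)^2=O(X\ln\ln Y).$$
Apply it with $\ln\ln Y=j^2$ for each integer $j_0\le j\le\sqrt{\ln\ln X}$. All but $O(X/j_0)$ values of $N$ satisfy $\omega(N,Y)\ge0.9j^2$ for all these $j$. Fix $j_0$ so that there are at most $\varepsilon X/2$ exceptions.

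The average over $N\le X$ of
$$\sum_{q\mid N,\ q>Y_0}\frac{\log_2(q+1)}q$$
is at most $\sum_{q>Y_0}\log_2(q+1)/q^2$, which tends to zero with growing $Y_0$. Fix $Y_0$ so that the displayed sum exceeds $1/4$ for at most $\varepsilon X/2$ values of $N$.

For any remaining $N$, list its prime factors above $Y_0$ as $\pi_1<\pi_2<\cdots$. Given $i\le0.8\ln\ln X$, take the least $j\ge j_0$ with $0.9j^2\ge i+Y_0$. For large $X$ this $j$ is in the range above. Thus $\pi_i$ exists, and
$$\ln\ln\pi_i\le j^2\le1.2\,i+O(1).$$

For these $i$, let $K_{2i-1}$ and $K_{2i}$ be the subgroups of order $\pi_i$ in the first and second coordinate axes. Their sum is direct. The first condition in (4) holds by the choice of $Y_0$. The second holds with some $A=A(\varepsilon)$, because $e^{1.2}<4$. The third holds because $2^k\ge(\ln X)^{1.1}/4\ge D\ln X$ for large $X$. Lemmas 4 and 7 finish the proof. ∎

### 8.10 Proof of Theorem 10

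We first treat substitution noise of a small level $p_0$, with $L_0$ defined by $3^{-L_0}=2Q\sqrt{p_0}$. Lemmas 5 and 7 give part 1 with rate at least $1-c_0/L_0$. This tends to one as $p_0\to0$.

For part 2 we use two published results. A matrix $\Phi$ has the *restricted isometry property* of order $k$ and constant $\gamma$ if $\|\Phi e\|_2^2$ lies within a factor $1\pm\gamma$ of $\|e\|_2^2$ for every $e$ with at most $k$ nonzero entries.

- Fix $\gamma>0$, and take an $n\times n$ unitary matrix with entries of size $O(n^{-1/2})$. For some $m=O(k\ln^2k\ln n)$, a sample of $m$ independent uniform rows, scaled by $\sqrt{n/m}$, has this property with high probability (Haviv and Regev, 2015, Theorem 1.1).
- If a real matrix $\Phi$ has the property of order $2\rho$ with $\gamma<\sqrt2-1$, then every $e$ with at most $\rho$ nonzero entries is the unique vector of least $\ell_1$ norm with image $\Phi e$ (Candès, 2008).

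Apply the first result to the normalized character table of $G$, with
$$\rho=\lfloor N^{D-1}/\ln^6n\rfloor,\qquad k=2\rho,\qquad\gamma=1/3.$$
It gives a random sample $\Omega$ of $m=O(N^{D-1}/\ln^3n)$ characters. Separating real and imaginary parts lets us apply the second result to real vectors. The sample contains the trivial character with probability at most $m/n=o(1)$.

**The added filters cost little.** Use the chain $H_i$ of Section 8.7. A uniform character is trivial on $H_{i-1}$ and nontrivial on $H_i$ with probability $2^{-i}$. In that case it takes only the values $\pm1$ on $H_i$, so $\nu_\chi$ has level $i$. Its subgroup has index at most $N$.

The expected contribution of the nontrivial sampled characters to the sum in (7) is thus at most
$$m\sum_{i=1}^{\log_2n}2^{-i}\,2^{i-1}\,\frac Nn\,(1+\log_2n)=O(1/\ln n).$$
By Markov's inequality, some $\Omega$ has the isometry property, avoids the trivial character, and gives $R\ge1-c_0/L_0-O(1/\ln n)$. Fix such a set.

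**Recall.** If $K$ is the subgroup of $\nu_\chi$, then every real vector $x$ satisfies
$$\sum_u\chi(u)\,x_{\nu_\chi}(u)=|K|\sum_u\chi(u)\,x(u).$$
So every feasible vector of the linear program in Algorithm 3 has the same Fourier coefficients on $\Omega$ as $x'-x$. The vector $x'-x$ is itself feasible. The algorithm therefore succeeds whenever $x'-x$ has at most $\rho$ nonzero entries.

Put $j=\lfloor\rho/2^{Dt}\rfloor$, which is at least $N^{D-1}/(\ln n)^{O(1)}$. Recall succeeds if at most $j$ clusters fail. By Lemma 5, $j$ errors can make at most $j$ clusters fail, so the radius is at least $j$.

Under random noise the clusters fail independently, with probabilities summing to at most $n^{-2}$. A union bound over sets of $j+1$ clusters gives $P_{\rm err}\le n^{-2(j+1)}$.

This proves both parts for small $p$. For any other $p<1$, fix $p_0$ so that $L_0\ge\max\{5,2c_0\}$. Carry out the construction with side length $N/B$ and apply Lemma 6. The rate falls by the constant factor $B^D$. ∎

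## 9 Conclusions and Final Remarks

On tori of dimension at least two whose side is a power of two, a subspace memory can keep exponential capacity and tolerance to a fixed noise rate with only polylogarithmically many weights. Sharing has two unavoidable costs there. The filters must grow with $n$, and the radius and error exponent are $O(n^{1-1/D})$. In one dimension, with $Q\ge3$, the usable lengths have density zero, and at small rates we have found the exponent of that density.

Our lower bounds use a single channel and stride one, and we do not know whether they persist with a bounded number of channels. In two dimensions, prime side lengths remain open. Our filters are designed rather than learned, their supports are spread across the torus, and our recall rules pass cost tables rather than threshold signals. We have not optimized the constants, and the best rate at a given noise level is also open.
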